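# How Far Beyond Weisfeiler-Lehman? A Dichotomy for Almost All Graphs with a Fixed Irreducible Degree Matrix and Minimum Degree at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural coefficients let a message-passing Graph Neural Network (GNN) separate some graphs that the Weisfeiler-Lehman test (1-WL) confuses. We determine what they achieve on a typical graph of a 1-WL equivalence class. Fix a connected graph of minimum degree at least three, with maximum degree $\Delta$ and $k$ stable colours. Let $G$ be uniform among the $n$-vertex graphs that 1-WL cannot tell from a disjoint union of copies of it. With probability tending to one, the following holds for all choices of coefficients at once. Injective message passing either produces at most $\Delta^k$ distinct node embeddings at every depth, or separates all vertices and identifies $G$ after $\log_\rho n+O(\log\log n)$ layers. Here $\rho$ is the growth rate of non-backtracking walks. The second outcome occurs as soon as two vertices of a rarest 1-WL colour are separated, and this can fail for other colours. For coefficients of bounded radius, we show that the depth is asymptotically optimal and find the limiting probability of identification. In these classes the overlap coefficient of GraphSNN is asymptotically as powerful as the full isomorphism type of the neighborhood subgraph.

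## 1 Introduction

Message-passing GNNs are bounded in distinguishing power by 1-WL (Xu et al., 2019; Morris et al., 2019). Wijesinghe & Wang (2022) showed how to pass this bound without giving up message passing. They attach a *structural coefficient* to each edge and aggregate injectively. They also order local information into a strict hierarchy of subtree, overlap and subgraph isomorphism.

Such strictness results need only one pair of graphs, so they do not measure how much has been gained. Uniformly random graphs do not measure it either, since 1-WL already identifies almost all of them (Babai et al., 1980). We therefore sample from a 1-WL equivalence class, where 1-WL gives no information, and ask: *which levels of expressive power between 1-WL and isomorphism can message passing have on a typical graph of the class?*

We answer this for every class with a fixed irreducible degree matrix and minimum degree at least three. Three observations lead to the answer. (i) A random member of a class can have stable colourings strictly between the 1-WL colouring and the discrete one, so not every new distinction spreads. (ii) A distinction inside a *smallest* colour class does spread. Hiding it from message passing costs more entropy than there is in choosing it. (iii) Once some colour is rare, all vertices are separated in roughly the time a message needs to cross the graph.

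**Contributions.** For almost every graph of each such class, we prove the following.

- Every colouring that splits a smallest 1-WL colour class refines to the discrete colouring in $\log_\rho n+O(\log\log n)$ rounds. The word "smallest" cannot be dropped (Section 2, Theorems 1-2).
- For all coefficients, including global and adversarial ones, an injective network either has boundedly many node embeddings or identifies the graph (Section 3, Theorem 3).
- A coefficient of bounded radius either adds nothing to 1-WL or leads to identification, at a depth threshold of $(1+o(1))\log_\rho n$. The overlap and subgraph levels of the hierarchy then identify the same graphs (Section 4, Theorems 4-5).

**Related work.** Random graphs with prescribed colour refinement structure were studied as network models by Newman & Martin (2014) and Stamm et al. (2023). The identification results that we know for such graphs concern the regular case. Bollobás (1982) separates the vertices of random regular graphs by distance sequences. Li et al. (2020) and Zhang & Li (2021) distinguish most pairs of regular graphs with features of logarithmic radius.

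The closest work is by Isaev et al. (2026). For $d_0\le d\le n/2$, with $d_0$ a large constant, they show that every non-constant colouring of a random $d$-regular graph becomes discrete within $2\,\mathrm{diam}+3$ rounds. They conjecture that $d\ge3$ suffices and that about $\mathrm{diam}$ rounds are enough. For fixed $d$, both statements are the one-cell case of Theorem 1. Our subject is the general case, where the direct analogue of their theorem is false (Theorem 2). Unlike them, we do not treat growing degrees. For random lifts, the absence of intermediate stable colourings corresponds to the primitivity of groups generated by random permutations (Dixon, 1969).

Our entropy argument starts from the star-edge inequality of Backhausz & Szegedy (2018), who used it to show that random regular graphs do not approximately cover bounded weighted graphs. It is related to the $f$-invariant of Bowen (2010) and to the inequalities for lifts of Backhausz et al. (2019). What we add is to charge the entropy loss to individual messages, and to route the messages so that the charge exceeds the available entropy.

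## 2 Colour Refinement Inside a 1-WL Class

*Colour refinement* takes a vertex colouring $c_0$ and computes
$$c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(u)\mid u\in\mathcal N(v)\}\!\}\big).$$
A colouring is *stable* if a round splits no colour class, and *discrete* if all vertices have different colours.

**Definition 1.** A graph has *degree matrix* $D\in\mathbb N^{k\times k}$ with *cells* $V_1,\dots,V_k$ if the cells partition its vertices and each vertex of $V_i$ has exactly $D_{ij}$ neighbors in $V_j$. We call $D$ *admissible* if it is the degree matrix of some finite graph, is irreducible, and has all row sums at least three. Its largest row sum is $\Delta$.

Fix an admissible $D$. The equations $n_iD_{ij}=n_jD_{ji}$ make the sizes $n_i=|V_i|$ fixed proportions of $n$. We number the cells so that **$V_1$ is a smallest cell**. Let $\mathcal G(n,D)$ be the set of simple graphs with degree matrix $D$ on given cells, and let $G$ be a uniform member. A statement holds *whp* if its probability tends to one as $n\to\infty$ through values for which this set is nonempty. Constants may depend on $D$.

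The input feature of a vertex is the index of its cell. Up to relabelling, $\mathcal G(n,D)$ is then exactly one 1-WL equivalence class (Ramana et al., 1994). If $D$ comes from the coarsest stable colouring of a graph without features, then $k-1$ rounds recover the cells. So our results also cover graphs without features.

**Definition 2.** The *non-backtracking matrix* $B$ is indexed by the pairs $(i,j)$ with $D_{ij}>0$. Its entries are $B_{(i,j),(j,l)}=D_{jl}-\mathbf 1[l=i]$, and all other entries are zero. We write $\rho\ge2$ for its spectral radius and $L=\log_\rho n$.

**Theorem 1.** *For admissible $D$, whp every colouring of $G$ that refines the cells and is not constant on $V_1$ becomes discrete within $L+O(\log\log n)$ rounds.*

The colouring may be chosen after seeing $G$. The next theorem shows that the choice of cell matters.

**Theorem 2.** *For $D=\begin{pmatrix}0&7\\3&0\end{pmatrix}$, whp $G$ has a stable colouring with exactly three classes, two of which partition $V_2$.*

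Theorem 1 rests on two lemmas. Put $Z=(\log n)^3$. The entropy of a colouring on $V_1$ is the Shannon entropy of the colour of a uniform vertex of $V_1$.

**Lemma 1.** *For admissible $D$ and $\eta>0$ there are constants $\delta>0$ and $\ell$ such that the following holds whp. If a colouring refines the cells and has at most $Z^{12}$ colours and entropy at least $\eta$ on $V_1$, then $\ell$ rounds increase its entropy on $V_1$ by at least $\delta$.*

**Lemma 2.** *For admissible $D$, the following holds whp. For every vertex set $S$ with $1\le|S|\le n/Z^{12}$, colour refinement started from the indicator of $S$ is discrete after $\lfloor\log_\rho(nZ^6)\rfloor$ rounds.*

All proofs are in Appendix B.

## 3 A Dichotomy for Generalised Message Passing

Assign a coefficient $A_{vu}$ to every ordered pair of adjacent vertices. An *injective network* starts from the input features $h_v^{(0)}$ and computes
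$$h_v^{(t+1)}=\Phi_t\Big(h_v^{(t)},\{\!\{(A_{vu},h_u^{(t)})\mid u\in\mathcal N(v)\}\!\}\Big),\tag{1}$$
where each $\Phi_t$ is injective. This is the injectivity condition in Theorem 3 of Wijesinghe & Wang (2022). The network *identifies* $G$ at depth $t$ if every graph that produces the same multiset $\{\!\{h_v^{(t)}\}\!\}$ is isomorphic to $G$.

In this section $A$ is unrestricted. It may encode substructure counts, eigenvectors, node markings, random features or the output of another network.

**Theorem 3.** *For admissible $D$, whp $G$ has the following property. For every choice of coefficients and every injective network, exactly one of these statements holds.*

*(1) At every depth, the embeddings are constant on $V_1$ and take at most $\Delta^k$ values on $G$.*

*(2) At depth $L+O(\log\log n)$, the embeddings take $n$ values and the network identifies $G$.*

*If all cells have the same size, then in case (1) the embeddings are constant on every cell.*

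The proof shows that the case is decided within $\Delta^k+k$ layers. So no feature can make message passing settle at $\log n$, $\sqrt n$ or $n/2$ distinct embeddings. By Theorem 2, the bound $\Delta^k$ cannot in general be replaced by $k$.

## 4 Local Coefficients and GraphSNN

A coefficient has *radius* $R\ge1$ if $A_{vu}$ depends only on the isomorphism type of the subgraph induced by the ball of radius $R$ about $v$, with its input features and with $v,u$ marked. When this subgraph is a tree, its type is determined by the cells $V_i\ni v$ and $V_j\ni u$. The coefficient then has a *default value* $a_{ij}$. We say that it is *triggered* on $G$ if some $A_{vu}$ differs from its default.

**Theorem 4.** *Fix an admissible $D$, a radius $R$, and an injective network with a coefficient of radius $R$. Let $t=t(n)$ satisfy $L-t\to\infty$. Whp the following hold.*

*(a) If the coefficient is triggered, the network separates all vertices and identifies $G$ at depth $L+O(\log\log n)$.*

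*(b) If it is not triggered, then at every depth the embeddings are constant on cells and $G$ is not identified.*

*(c) In either case, $G$ is not identified at depth $t$.*

**Expressiveness analysis.** Let $(V_{vu},E_{vu})$ be the overlap subgraph of an edge, which is induced by the intersection of the closed neighborhoods of $v$ and $u$. For a parameter $\lambda>0$, GraphSNN uses the radius-one coefficient
$$A_{vu}=\frac{|E_{vu}|}{|V_{vu}|(|V_{vu}|-1)}\,|V_{vu}|^{\lambda}.\tag{2}$$
Define
$$p_R=1-\exp\Big(-\sum_{\ell=3}^{2R+1}\frac{\operatorname{tr}B^\ell}{2\ell}\Big).$$

**Theorem 5.** *Fix an admissible $D$ and a radius $R$, and consider injective networks.*

*(a) A network with a coefficient of radius $R$ identifies $G$ with probability at most $p_R+o(1)$, whatever its depth. The coefficient that records the whole marked ball attains this at depth $L+O(\log\log n)$.*

*(b) With coefficient (2), row-normalised or not, whp the network identifies $G$ at that depth if and only if $G$ contains a triangle. It therefore attains $p_1$.*

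So one number per overlap subgraph does as well on these classes as the entire neighborhood subgraph. Also $p_R\to1$ as $R\to\infty$, so any fixed success probability below one is reached with a radius independent of $n$.

The injectivity in (1) matters here. With row-normalised coefficients, the weighted sum in Eq. 5 of Wijesinghe & Wang (2022) keeps constant features constant on a regular graph. Theorem 5 concerns their coefficient inside their injective framework, not that particular layer.

**Complexity analysis.** For fixed $D$ and $R$, each coefficient depends on a subgraph of bounded size. The networks above send $O(n\log n)$ messages in total.

## 5 Conclusions

On almost every graph with a fixed admissible degree matrix, injective message passing either yields boundedly many node embeddings or determines the graph. A smallest cell decides which. For local coefficients, a single deviation from the default suffices, provided that the depth slightly exceeds $\log_\rho n$. These are statements about expressive power, not about training or numerical precision. We leave open the case of vertices of degree at most two, degree matrices that grow with $n$, and an exact description of the bounded stable colourings that occur.

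# Appendix

## A. The Pairing Model

Give each vertex of $V_i$ exactly $D_{ij}$ *ports* of type $\tau=(i,j)$, and write $\bar\tau=(j,i)$. Pair the ports of type $\tau$ uniformly with those of type $\bar\tau$, independently for different $\{i,j\}$. For $i=j$ this is a uniform perfect matching. Paired ports are *mates* and form an edge. Conditioned on being simple, the resulting multigraph is uniform in $\mathcal G(n,D)$.

All walks below are non-backtracking: a walk never leaves a vertex through the port by which it has just arrived. We write $N_j(S)$ for the set of vertices within distance $j$ of $S$, and $\asymp$ for equality up to constant factors. We use three standard facts.

**(F1) Walk counts.** The non-backtracking matrix of a connected graph of minimum degree at least three is irreducible (Kotani & Sunada, 2000). A component of a graph with degree matrix $D$ contains all port types, so $B$ is irreducible. By Perron-Frobenius, each port starts $\Theta(\rho^r)$ walks of length $r$. Moreover, for all types $\sigma,\tau$ and all $r$, some $r'\in[r,r+k^2]$ has $(B^{r'})_{\sigma\tau}=\Omega(\rho^r)$. To see this, take the largest entry in row $\sigma$ of $B^r$ and continue along a shortest route to $\tau$.

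**(F2) Short cycles.** Let $M_\tau$ be the number of ports of type $\tau$. The expected number of rooted, directed cycles with successive types $\tau_1,\dots,\tau_\ell$ is asymptotic to $\prod_s M_{\tau_s}B_{\tau_s\tau_{s+1}}/M_{\tau_s}$, with indices modulo $\ell$. A fixed multigraph with more edges than vertices has $O(1/n)$ expected copies. By the method of moments, as in Bollobás (1980), the numbers of cycles of lengths $\ell=1,2,\dots$ converge to independent Poisson variables with means $\operatorname{tr}B^\ell/2\ell$. In particular, the pairing is simple with probability bounded away from zero. It therefore suffices to prove whp statements in the pairing model.

**(F3) Unfolding** (Angluin, 1980). If $c_t(u)=c_t(v)$, there is an isomorphism $\varphi$ between the trees of walks of length at most $t$ from $u$ and from $v$ with the following property. For each walk $w$ of length $\ell$, the endpoints of $w$ and $\varphi(w)$ have the same colour in $c_{t-\ell}$. One builds $\varphi$ level by level, matching the neighbors by colour after removing the two parents, whose colours agree.

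## B. Proofs for Lemmas and Theorems

### Proof for Lemma 1

We run a fixed sequence of message-passing steps and assign a non-negative loss to each. Step 1 bounds the total loss from above. Steps 2-4 show that this bound is exceeded unless the entropy on $V_1$ grows.

First subdivide every edge that lies inside a cell. For each $i$ with $D_{ii}>0$ this creates an *auxiliary cell* of size $n_iD_{ii}/2\ge n_1/2$, whose vertices have two ports towards $V_i$. The pairing model for the enlarged matrix induces the original model. In this proof, $D$ and $n_i$ refer to the enlarged system, which has zero diagonal. The cell $V_1$ is still smallest among the original cells. The $m_{ij}=n_iD_{ij}$ edges between adjacent cells $V_i$ and $V_j$ form a *block*.

Let $X$ be the given colouring restricted to $V_1$, with colours renamed as integers in $[1,Z^{12}]$. Every vertex has a *state*, which initially consists of its cell and, on $V_1$, its colour. In a *step* $i\to j$, each vertex of $V_i$ sends its state along all its edges to $V_j$. Each vertex of $V_j$ then appends the multiset of received messages to its state.

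A *schedule* is a sequence of $\ell$ steps that depends only on $D$. The final states on $V_1$ are determined by $\ell$ rounds of colour refinement on $G$. Put
$$\varepsilon=H(\text{final state on }V_1)-H(X)=H(\text{final state on }V_1\mid X).$$
It suffices to find a schedule that forces $\varepsilon\ge\delta$.

**Step 1: an entropy budget.** The *transcript* of an edge at time $t$ is the list of messages that have crossed it, in either direction, in steps $1,\dots,t$. Let $T_{ij}^t$ be the transcript of a uniform edge of the block $\{i,j\}$. Choose a uniform vertex of $V_i$ and order its ports of each type uniformly. Its *view* $W_i^t$ consists of its initial state and the transcripts at its ordered ports. Define
$$\Psi_t=\sum_i n_iH(W_i^t)-\sum_{\{i,j\}}m_{ij}H(T_{ij}^t).$$

We claim that whp $\Psi_\ell\ge-\sqrt n$ for every $X$. This is the first-moment argument behind the star-edge inequality. A *decoration* assigns an initial state to each vertex and a possible transcript to each port. Its *statistics* are the resulting laws of the views. There are $Z^{O(1)}$ possible views, so there are $\exp(Z^{O(1)})$ possible statistics.

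Fix the statistics, and draw the views of all vertices independently from the corresponding laws. These laws are invariant under reordering ports of one type. Hence every decoration with these statistics is drawn with probability exactly $\exp(-\sum_i n_iH(W_i^\ell))$, and there are at most $\exp(\sum_i n_iH(W_i^\ell))$ of them.

For a fixed decoration, the probability that all mates in the block $\{i,j\}$ carry equal transcripts is zero or the inverse of a multinomial coefficient. It is at most $\exp(-m_{ij}H(T_{ij}^\ell)+Z^{O(1)})$. So the expected number of decorations that agree with the pairing and have $\Psi_\ell<-\sqrt n$ is at most $\exp(Z^{O(1)}-\sqrt n)$. This proves the claim.

Suppose that step $t$ is $i\to j$. Call $j_t=j$ its *receiver* and $\mu=D_{ji}$ its *multiplicity*. Write $W=W_j^{t-1}$, and let $Y=(Y_1,\dots,Y_\mu)$ be the messages received at the ordered ports. Define the *fresh information* and the *loss* of the step by
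$$f_t=H(T_{ij}^t)-H(T_{ij}^{t-1}),\qquad \lambda_t=\mu f_t-H(Y\mid W).$$
The earlier transcript at port $b$ is part of $W$. Therefore $H(Y_b\mid W)\le f_t$, and so $\lambda_t\ge0$.

The entropy of the sender's view does not change, because the view determines the message. Thus $\Psi_t=\Psi_{t-1}-n_{j_t}\lambda_t$. Since $\Psi_0=n_1H(X)$, the claim gives
$$\sum_t\frac{n_{j_t}}{n_1}\lambda_t\le H(X)+o(1).\tag{3}$$

**Step 2: a lower bound on the loss.** Let $\Sigma$ be the multiset of the entries of $Y$. Put $u_t=H(\Sigma\mid W)$ if $\mu=1$, and $u_t=H(\Sigma\mid W,Y_1)$ if $\mu\ge2$. We show that
$$\lambda_t\ge f_t-u_t,\tag{4}$$
and that for some constant $\beta=\beta(\eta,\Delta)>0$,
$$\lambda_t\ge f_t-u_t+\beta\qquad\text{if }\mu\ge3\text{ and }f_t\ge\eta/2.\tag{5}$$

For $\mu=1$, (4) is an equality. For $\mu\ge2$, let $a=H(Y_b\mid W,\Sigma)$. This is at most $f_t$ and, by symmetry, does not depend on $b$. Let $\gamma=(\mu-1)a-H(Y\mid W,\Sigma)$. Given $\Sigma$, any $\mu-1$ entries determine $Y$, so $\gamma\ge0$. By the chain rule,
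$$H(Y\mid W)=H(\Sigma\mid W)+H(Y\mid W,\Sigma)\le(u_t+f_t-a)+(\mu-1)a-\gamma.$$
Therefore
$$\lambda_t\ge f_t-u_t+(\mu-2)(f_t-a)+\gamma,\tag{6}$$
which proves (4).

Now let $\mu\ge3$. For a probability law $\pi$ on the orderings of a fixed multiset of size $\mu$, put
$$a(\pi)=\frac1\mu\sum_bH(Y_b),\qquad \gamma(\pi)=(\mu-1)a(\pi)-H(Y)\ge0.$$
If $\gamma(\pi)=0$, then any $\mu-1\ge2$ entries are independent. The number of occurrences of each symbol is then a constant sum of pairwise independent indicators. Each indicator has variance zero, so $a(\pi)=0$.

Up to renaming symbols there are finitely many multisets of size at most $\Delta$. By compactness, some $c\in(0,1]$ satisfies $\gamma(\pi)\ge c\,(a(\pi)-\eta/4)$ for all $\pi$. Averaging over $(W,\Sigma)$ gives $\gamma\ge c(a-\eta/4)$. The last two terms of (6) thus sum to at least $c(f_t-\eta/4)$. This proves (5) with $\beta=c\eta/4$.

An *excursion* is a sequence of consecutive steps $1=i_0\to i_1\to\dots\to i_r=1$ whose inner cells differ from $V_1$, and in which a reversal $i\to j\to i$ occurs only if $D_{ji}\ge2$. An excursion has three properties.

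- If its first step $t$ uses a block that no earlier step used, then $f_t\ge H(X)$.
- If $t$ is not its last step, then $f_{t+1}\ge u_t$. Indeed, the next message determines $\Sigma$. The transcript at the first port through which it leaves is a function of $W$, or of $(W,Y_1)$ in the case of a reversal.
- If $t$ is its last step, then $u_t\le H(\Sigma\mid X)\le\varepsilon$.

So if an excursion starts with an unused block, (4) telescopes to
$$\sum_{t\text{ in the excursion}}\lambda_t\ge H(X)-\varepsilon.\tag{7}$$

**Step 3: choosing an excursion.** If all degrees are at least two, any block at $V_1$ starts an excursion, as follows. On entering cell $i$ from cell $p$, apply the first rule that fits.

1. If $i=1$, stop.
2. If $i$ was visited before, return from $i$ to $1$ along the path that first led to $i$.
3. If $D_{ip}\ge2$, reverse and retrace the path to $1$.
4. Otherwise, move on to an adjacent cell other than $p$.

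We claim that some excursion visits only cells of size at least $n_1$ and has one of these properties:

- **(A)** each of its steps into a cell of size $n_1$ has multiplicity at least three;
- **(B)** it misses some block at $V_1$.

Let $d=\max_jD_{1j}$. Suppose first that $d\ge2$, and start with a block that has $D_{1j}=d$. Every block used then has at least $dn_1$ edges. This is true of the first block. Rule 4 applies only when $D_{ip}=1$, and then $n_i=m_{ip}\ge dn_1$, so it is true of the next block. In particular, any auxiliary cell visited has size at least $dn_1/2\ge n_1$.

If $d\ge3$, a step into a cell of size $n_1$ has multiplicity at least $d$. This gives (A).

If $d=2$, a cell $i$ at which rule 4 applies is original, because $D_{ip}=1$. It also has $D_{i1}=n_1D_{1i}/n_i\le1$. Since its degree is at least three, we can move to a cell other than $p$ and $1$. The excursion then uses only one block at $V_1$. There is another block at $V_1$, since its degree is at least three. This gives (B).

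If $d=1$, ignore the auxiliary cells that come from diagonal entries equal to one. The remaining cells have size at least $n_1$ and degree at least two, so the rules give an excursion among them. It uses at most two of the at least three blocks at $V_1$. This gives (B).

**Step 4: exceeding the budget.** In case (B), schedule the excursion from Step 3, followed by any excursion that starts with the missed block. Every cell has size at least $n_1/2$, so (3) and (7) give
$$H(X)+o(1)\ge\tfrac32\big(H(X)-\varepsilon\big).$$
Hence $\varepsilon\ge\eta/3-o(1)$.

In case (A), schedule only the excursion from Step 3. Choose a constant $c'>0$ such that every cell larger than $V_1$ has size at least $(1+c')n_1$. Let $t^*$ be the first step into a cell of size $n_1$.

If $f_{t^*}\ge\eta/2$, then (5) improves (7) by $\beta$. Otherwise (4) gives $\sum_{t<t^*}\lambda_t\ge H(X)-f_{t^*}\ge\eta/2$, and these losses have weight at least $1+c'$ in (3). In both cases
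$$H(X)+o(1)\ge H(X)-\varepsilon+\min(\beta,\,c'\eta/2).$$
So $\varepsilon$ is bounded below by a positive constant. ∎

### Proof for Lemma 2

A walk of length $r$ from $S$ is *clean* if no other walk of length at most $r$ from $S$ has the same endpoint. An *exit of $S$ at level $r$* is a port at the endpoint of a clean walk of length $r$, other than its arrival port. Neither such an exit nor its mate lies at a vertex of $N_{r-1}(S)$.

**Lemma 3.** *There is a constant $\delta_0>0$ such that whp the following hold for every set $S$ of $s\ge1$ vertices.*

*(a) If $s\le\delta_0n$, then $|N_1(S)|\ge3s/2$.*

*(b) If $s\le n/Z^{12}$, $r\ge1$ and $s\rho^r\le n/Z^2$, then for each type $\tau$ there is $r'\in[r,r+k^2]$ such that $S$ has $\Omega(s\rho^r)$ exits of type $\tau$ at level $r'$.*

*Proof.* Explore from $S$ in stages. In stage $\ell$, reveal one by one the mates of the unpaired ports at distance $\ell-1$ from $S$. A *collision* occurs when the mate lies at a vertex that has already been discovered.

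Suppose that $s\rho^\ell$ is at most a small constant times $n$. The first $\ell$ stages make $O(s\rho^\ell)$ reveals, and each is a collision with conditional probability $O(s\rho^\ell/n)$. By the Chernoff bound,
$$\Pr(\text{at least }q\text{ collisions in stages }1,\dots,\ell)\le\Big(\frac{Cs^2\rho^{2\ell}}{nq}\Big)^q.\tag{8}$$

Call a walk *spoiled* if it is not clean but all its proper prefixes are. A spoiled walk of length $\ell$ is determined by its last directed edge. That edge is either a collision of stage $\ell$, or it discovered a vertex that such a collision then hit. So each collision accounts for at most two spoiled walks.

(a) Apply (8) with $\ell=1$ and $q=5s/4$. There are at most $(en/s)^s$ sets of size $s$. For small $\delta_0$, the total failure probability is at most $\sum_{s\le\delta_0n}(C'(s/n)^{1/4})^s=o(1)$. The set $S$ has at least $3s$ ports, so at least $3s-5s/2$ walks of length one are clean. They end at distinct vertices outside $S$.

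(b) Apply (8) with $\ell_0=\lfloor\log_\rho Z\rfloor$ and $q=5s/4$. The total failure probability is at most
$$\sum_{s\le n/Z^{12}}\big(C'Z^{5/2}(s/n)^{1/4}\big)^s=o(1).$$
So at least $s/2$ ports at $S$ are *good*, meaning that they start no spoiled walk of length at most $\ell_0$.

For $\ell>\ell_0$ with $s\rho^\ell\le n/Z$, apply (8) with $q_\ell=s\rho^\ell/\sqrt Z\ge s\sqrt Z$. The bound is at most $e^{-s\sqrt Z}$, which survives a union bound over $S$ and $\ell$.

By (F1) and pigeonhole, for some $r'\in[r,r+k^2]$ there are $\Omega(s\rho^r)$ pairs consisting of a walk of length $r'$ from a good port and a port of type $\tau$ that continues it. If the walk is not clean, it has a spoiled prefix of length greater than $\ell_0$. The number of such pairs is at most
$$\sum_{\ell_0<\ell\le r'}O(q_\ell\,\rho^{r'-\ell})=O\big(s\rho^r\log n/\sqrt Z\big)=o(s\rho^r).$$
The remaining pairs give distinct exits. ∎

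We now prove Lemma 2. If two vertices keep the same colour, then many counts of walks into a ball about $S$ must agree. We show that this is unlikely enough for a union bound over $S$.

Fix a type $\tau$. For a set $S$ of size $s\le n/Z^{12}$, put
$$x=\sqrt{sn},\qquad a=\lfloor\log_\rho Z^2\rfloor,\qquad b=\lfloor\log_\rho(sZ)\rfloor.$$
A *test* consists of $S$, two ports $p,p'$, and integers $r,j$ with
$$0\le r-\lfloor\log_\rho(xZ^3)\rfloor\le k^2,\qquad 0\le j-\lfloor\log_\rho(xZ^2/s)\rfloor\le k^2.$$
With $g=r-a$ we have
$$\rho^g\asymp xZ,\qquad \rho^b\asymp sZ,\qquad \rho^{g-b}\asymp x/s\ge Z^6,\qquad s\rho^j\asymp xZ^2\le n/Z^4.$$

The *cone* of a port is the tree of walks from its vertex that do not start with that port. Reveal the mates of all ports at $N_{j-1}(S)$, and reveal the cones of $p$ and $p'$ to depth $g$. This determines $U=N_j(S)$ and pairs $O(xZ^2)$ ports. The other ports are *free*, and their pairing is still uniform. Define:

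- $E$, the set of free ports of type $\bar\tau$ at vertices of $U$;
- $P$, the set of free ports of type $\tau$ whose vertex lies outside $U$, ends exactly one walk of length $g$ in the first cone, and ends no walk of length $g$ in the second.

Always $|E|=O(xZ^2)$ and $|P|=O(xZ)$. For a walk $w$ of length $b$ in either cone, let $y(w)$ be the number of its extensions to length $g+1$ that end in $U$.

Let $c>0$ be a constant, to be fixed in Step 2. The test *succeeds* if $|E|\ge cxZ^2$, $|P|\ge cxZ$, and some isomorphism $\psi$ between the two cones truncated at depth $b$ satisfies $y(w)=y(\psi(w))$ for all $w$ of length $b$.

**Step 1: whp no test succeeds.** Fix a test and condition on the revealed pairs. We may assume the two lower bounds on $|E|$ and $|P|$. For each port $q$, let $\xi_q$ indicate that its mate lies at a vertex of $U$. Each $y(w)$ is a known sum of these indicators. For $q\in P$, the indicator $\xi_q$ occurs exactly once in the sums of the first cone and does not occur in those of the second.

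Let $m=\sum_{q\in P}\xi_q$ and $\theta=m/|P|$. Revealing the mates of $P$ one at a time takes between $|P|/2$ and $|P|$ reveals. Each lands in $E$ with conditional probability $\Theta(xZ^2/n)$, because $|P|=o(|E|)$. By the Chernoff bound, $\theta\asymp xZ^2/n=o(1)$, except with probability $\exp(-\Omega(sZ^3))$.

Now condition only on such a value of $m$ and on all $\xi_q$ with $q\notin P$. Relabelling the ports of $P$ preserves the law of the pairing. It also preserves the conditioned values, since no port of $P$ lies at $U$. Hence $(\xi_q)_{q\in P}$ is the indicator of a uniform $m$-subset of $P$.

This is the law of independent Bernoulli$(\theta)$ variables conditioned to have sum $m$. That event has probability at least $1/(|P|+1)$, as $m$ is a mode of the sum. So we may treat the variables as independent, at the cost of a factor $|P|+1\le n$.

The first cone has $\Theta(sZ)$ walks $w$ of length $b$, and each $y(w)$ contains $O(x/s)$ variables from $P$. Since $|P|\ge cxZ$, there are $\Omega(sZ)$ sums that contain $\Omega(x/s)$ of them.

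For a fixed $\psi$, the equations $y(w)=y(\psi(w))$ therefore prescribe the values of $\Omega(sZ)$ independent binomial variables. Each has variance $\Omega(\theta x/s)=\Omega(Z^2)$, so it takes its prescribed value with probability $O(1/Z)$. The truncated cones have $O(sZ)$ nodes and bounded degree, so there are $e^{O(sZ)}$ choices of $\psi$. For large $n$, the test succeeds with probability at most
$$e^{-\Omega(sZ^3)}+n\,e^{O(sZ)}\,(C/Z)^{\Omega(sZ)}\le e^{-sZ}.$$
There are $O(n^{s+2})$ tests with $|S|=s$, so whp none succeeds.

**Step 2: two equal colours give a successful test.** Assume the conclusions of Lemma 3. Suppose that $u\ne v$ have the same colour after $t=\lfloor\log_\rho(nZ^6)\rfloor$ rounds started from $S$.

By Lemma 3(b), we can choose $r$ in its allowed range so that $\{u,v\}$ has $\Omega(xZ^3)$ exits of type $\tau$ at level $r$. Likewise we can choose $j$ so that $S$ has $\Omega(xZ^2)$ exits of type $\bar\tau$ at level $j$. Since $\rho^{r+j+1}\asymp nZ^5$, we have $r+j+1\le t$.

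Only $O(xZ^2)$ of the exits of $\{u,v\}$ lie at $U=N_j(S)$. Discard them. After exchanging $u$ and $v$ if necessary, at least half of the rest belong to walks from $u$. These walks have $O(Z^2)$ possible prefixes of length $a$. So one prefix $w_0$ accounts for $\Omega(xZ)$ exits. Take $\varphi$ from (F3), and let $p,p'$ be the arrival ports of $w_0$ and $\varphi(w_0)$.

We check that this test succeeds when $c$ is small enough.

- The exits selected by $w_0$ lie in $P$. They lie outside $U$, so revealing the ports at $N_{j-1}(S)$ does not pair them. Revealing the cones only finds the mates of ports at $N_{r-1}(\{u,v\})$, so it does not pair them either. Cleanness gives the conditions on walks of length $g$.
- The selected exits of $S$ lie in $E$, except for the $O(xZ)$ that are paired when the cones are revealed.
- The colour $c_j$ determines membership in $U$, and $t-(r+1)\ge j$. So for walks of length $r+1$, the map $\varphi$ preserves the property of ending in $U$. Its restriction to the two cones gives $\psi$.

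This contradicts Step 1. ∎

### Proof for Theorem 1

Shrink $\delta_0$ so that $\delta_0(\Delta+1)^{k+1}n\le n_1/2$. By Lemma 2, it suffices to obtain a colour class of size at most $n/Z^{12}$ within $O(\log\log n)$ rounds. Suppose that all classes stay larger than this during the rounds considered below. There are then at most $Z^{12}$ colours in each round.

Let $S$ be a smallest colour class in $V_1$, so that $|S|\le n_1/2$. If $|S|\ge\delta_0n$, put $S'=S$. Otherwise let $j$ be minimal with $|N_j(S)|\ge\delta_0n$, and put $S'=V_1\cap N_{j+k}(S)$. By Lemma 3(a), $j=O(\log\log n)$. Every vertex is within distance $k-1$ of $V_1$, so in both cases
$$\delta_0n/(\Delta+1)^k\le|S'|\le n_1/2.$$

After $O(\log\log n)$ rounds, $S'$ is a union of colour classes. From then on, the entropy on $V_1$ is at least a constant $\eta>0$ that depends only on $D$. By Lemma 1, it grows by $\delta$ every $\ell$ rounds. But it cannot exceed $\log Z^{12}=O(\log\log n)$. This gives a contradiction after $O(\log\log n)$ further rounds. ∎

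### Proof for Theorem 2

We use the following result of Cooper et al. (1996). Fix $r,s\ge3$. A uniform $r$-regular, $s$-uniform hypergraph whose order is divisible by $s$ has a perfect matching whp if
$$s<1+\frac{\log r}{(r-1)\log(r/(r-1))}.$$
For $r=7$ the right side exceeds $3.1$.

By (F2), whp no two vertices of $V_2$ have the same neighborhood. Conditioned on this, their neighborhoods form a uniform 7-regular, 3-uniform hypergraph on $V_1$. Its order is divisible by three, because $7n_1=3n_2$.

Let $S\subset V_2$ be a perfect matching. Every vertex of $V_1$ has one neighbor in $S$ and six in $V_2\setminus S$. So the colouring with classes $V_1$, $S$ and $V_2\setminus S$ is stable. ∎

### Proof for Theorem 3

By injectivity, each layer refines the partition of the previous layer at least as much as a round of colour refinement does. If two consecutive partitions are equal, so are all later ones. Put $K=\Delta^k$.

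Suppose that $h^{(K+k)}$ is constant on $V_1$. The embedding $h_v^{(K+k)}$ determines the set of values of $h^{(K)}$ on $N_{k-1}(v)$, and this ball has at most $K$ vertices. The balls about the vertices of $V_1$ cover $G$, so $h^{(K)}$ takes at most $K$ values. The partition has therefore stopped changing by layer $K$, and (1) holds.

Otherwise, apply Theorem 1 to the colouring $h^{(K+k)}$. All embeddings are distinct at some depth $t=L+O(\log\log n)$.

Let $G'$ produce the same multiset of embeddings as $G$ at depth $t+1$. Matching equal embeddings gives a bijection between the two vertex sets. By injectivity it preserves $h^{(t)}$, and also the multiset of values of $h^{(t)}$ on each neighborhood. These values name the vertices uniquely, so the bijection is an isomorphism. Thus (2) holds.

For large $n$ the two cases exclude each other. If all cells have the same size, the argument applies with each cell in the role of $V_1$. ∎

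### Proof for Theorem 4

Let $S_0$ be the set of vertices on cycles of length at most $2R+1$. By (F2), $\mathbb E|S_0|=O(1)$. A ball of radius $R$ that contains a cycle contains one of length at most $2R+1$. So $A_{vu}$ has its default value unless $v\in N_R(S_0)$.

(a) Let $S$ be the set of vertices $v$ at which some $A_{vu}$ differs from its default. It is nonempty, and whp it has at most $\log n$ elements. Membership in $S$ is determined by $h^{(1)}$. Lemma 2 gives distinct embeddings, and one more layer identifies $G$ as in the proof of Theorem 3.

For (b) and (c) we count. There are at least $3n$ ports, and hence at least $n^{3n/2}e^{-O(n)}$ pairings. A constant fraction of them are simple, and each simple graph comes from $e^{O(n)}$ pairings. Therefore
$$|\mathcal G(n,D)|\ge n^{3n/2}e^{-O(n)}.$$
One output of the network identifies at most $n!$ of these graphs. So any $n^{o(n)}$ outputs identify only a vanishing fraction of the class.

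(b) If the coefficient is not triggered, induction shows that each embedding has a default value that depends only on the layer and the cell. All such graphs have the same output at every depth. So at most $n!$ of them are identified.

(c) List $S_0$ and all edges that meet $N_{t+2R}(S_0)$. By (F1), the list has expected length $O(\rho^t)=o(n)$. By Markov's inequality, whp it belongs to a fixed family of $n^{o(n)}$ lists.

The list determines the embeddings at every layer $\ell\le t$, by induction on $\ell$. A vertex outside $N_{\ell+R}(S_0)$ has the default embedding. For every other vertex, the list contains its ball of radius $R$, which gives its neighbors and coefficients. So whp the output at depth $t$ is one of $n^{o(n)}$ fixed outputs. ∎

### Proof for Theorem 5

(a) A coefficient of radius $R$ can be triggered only if $G$ has a cycle of length at most $2R+1$. The coefficient that records the marked ball is triggered by every such cycle. By (F2), such a cycle exists with probability $p_R+o(1)$. The statement follows from Theorem 4.

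(b) Coefficient (2) equals $2^\lambda/2$ on an edge in no triangle, and $3^\lambda/2$ on an edge in exactly one triangle. By (F2), whp no two triangles share a vertex. A vertex on a triangle has degree at least three, so it is incident with edges of both kinds. Its coefficients are therefore unequal, before and after normalisation, whereas its default coefficients are all equal.

So whp the coefficient is triggered exactly when $G$ contains a triangle. The statement follows from Theorem 4. ∎
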